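# THE CONVEX SETS ON WHICH A NONSMOOTH TRUST REGION ALGORITHM IS GLOBALLY CONVERGENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the trust region algorithm of Yang and Li, with bounded curvature parameters and bounded level sets. We determine the closed convex sets in $R^n$ on which all its accumulation points are critical for every iteration function satisfying their Assumptions A1–A4. These are exactly the locally nonconical sets. On every other set the algorithm fails for some smooth strongly convex objective, with steps confined to two blocks of variables. For semialgebraic sets we prove a dichotomy: either the algorithm always succeeds, or, for some objective, iteration function and open set of starting points, no feasible method taking model descent steps succeeds. The dichotomy is false for general convex sets.

Key words: Trust region method, Iteration function, Locally nonconical set, Coordinate descent, Global convergence.

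## 1. Introduction

A trust region method for a nonsmooth function needs a substitute for the linear term of the Taylor expansion. Y. Yuan [2] studied such methods for composite functions. L. Qi and J. Sun [3] allowed an abstract iteration function $\varphi(x,s)$, which need be neither convex nor continuous in the step $s$. J.M. Martínez and A.C. Moretti [4] carried this theory over to polyhedral constraints. Y.-F. Yang and D.-H. Li [5] then stated convergence theorems for the problem

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&x\in\Omega,\end{array}\tag{1}$$

with $f$ locally Lipschitz and $\Omega\subset R^n$ any nonempty closed convex set.

Discontinuous iteration functions are useful because they can restrict the form of the step, for example to one coordinate or one block of variables. We ask how far beyond polyhedra such a theory can go. On which sets $\Omega$ does the algorithm of [5] find critical points for every iteration function? On the remaining sets, can another descent method do so?

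The answer involves the locally nonconical sets, which C.A. Akemann, G.C. Shell and N. Weaver [6] studied in connection with continuous selections. Under Assumptions A1–A4 of [5], with bounded level sets and bounded curvature parameters, we prove the following.

1. On a locally nonconical set, every accumulation point is critical (Theorem 1).
2. On every other closed convex set, the algorithm can converge to a noncritical point, even with a smooth strongly convex $f$, exact Hessians and exact subproblem solutions (Theorem 2).
3. If such a set is semialgebraic, no choice of model descent steps repairs the failure. For suitable $f$ and $\varphi$, all feasible descent sequences from an open set of starting points stay away from the critical points (Theorem 3).
4. Semialgebraicity cannot be dropped from the third statement (Theorem 4).

The assertions on accumulation points in Theorems 1 and 2 of [5] therefore need an additional hypothesis. They fail, for instance, on the circular cone in $R^3$. We show that they do hold on every closed convex set if $\varphi(x,\cdot)$ is continuous, or if Assumption A0 of [5] is added.

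Related convergence results exclude the difficulty by hypothesis. P. Apkarian, D. Noll and L. Ravanbod [7] treat closed convex sets with convex models. P. Manns [8] assumes a lower semicontinuous criticality measure. For block methods with coupled constraints, F. Facchinei, V. Piccialli and M. Sciandrone [9] assume that the feasible slices are inner semicontinuous; J. Nie, X. Tang and L. Xu [10] discuss this assumption and give examples of failure. E. Levin, J. Kileel and N. Boumal [11] study a similar loss of stationarity in the limit on nonconvex sets. We know of no earlier characterization of the feasible sets in the present framework, and of no earlier obstruction there that applies to all descent methods.

Section 2 contains the assumptions, the algorithm, a first example and the basic estimates. Section 3 characterizes the sets on which the algorithm converges. Section 4 treats general descent methods.

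## 2. Algorithm and Basic Assumptions

The norm is Euclidean, and ri denotes the relative interior. A step $s$ is *feasible* at $x\in\Omega$ if $x+s\in\Omega$. The assumptions of [5] on $\varphi:\Omega\times R^n\to R$ are as follows.

**A1.** $\varphi(x,\cdot)$ is lower semicontinuous and vanishes at $0$.

**A2.** $\varphi(x,ts)\le t\varphi(x,s)$ whenever $s$ is feasible at $x$ and $0\le t\le1$.

**A3.** If $\{y_j\}$ converges in $\Omega$, $u_j$ is feasible at $y_j$ and $u_j\to0$, then $f(y_j+u_j)-f(y_j)\le\varphi(y_j,u_j)+o(\|u_j\|)$.

**A4.** For some $\bar\Delta>0$, $\varphi(\cdot,s)$ is upper semicontinuous whenever $\|s\|\le\bar\Delta$.

In [5], A3 is written for the iterates. We state it for all sequences so that it is a property of $(f,\varphi)$ alone. We call $(f,\varphi)$ *admissible* if A1–A4 hold and the level sets of $f$ in $\Omega$ are bounded.

The next assumption is used in [5] only to relate critical points to Dini stationary points, and is not part of admissibility. Let $f^+(x;s)=\limsup_{t\downarrow0}(f(x+ts)-f(x))/t$.

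**A0.** For some $\theta>0$, $\liminf_{t\downarrow0}\varphi(x,ts)/t\le\theta f^+(x;s)$ whenever $s$ is feasible at $x$.

**Definition 1.** *A point $x\in\Omega$ is critical if $\varphi(x,s)\ge0$ for every feasible $s$. It is Dini stationary if $f^+(x;s)\ge0$ for every feasible $s$.*

By A1 and A2, criticality is equivalent to the condition used in [5], namely that

$$m(x,\Delta,M)=\min\{\varphi(x,s)+\tfrac12M\|s\|^2:\ x+s\in\Omega,\ \|s\|\le\Delta\}$$

vanishes for some $\Delta>0$ and $M\ge0$.

Let $x_0\in\Omega$, and suppose that $L_0=\{x\in\Omega:f(x)\le f(x_0)\}$ is bounded. Fix a positive $\Delta_0\ge\operatorname{diam}L_0$ and constants $0<c_0\le1$, $0<c_2\le c_1<1$, $0<c_3<1<c_4$.

**Algorithm 1** (Yang and Li [5]). For $k=0,1,\dots$:

Step 0. Select a symmetric matrix $B_k$ and a number $M_k\ge\|B_k\|$.

Step 1. Let $s_k^Q$ minimize $Q_k(s)=\varphi(x_k,s)+\frac12M_k\|s\|^2$ over the feasible steps with $\|s\|\le\Delta_k$. Terminate if the minimum is zero.

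Step 2. Find a feasible $s_k$ with $\|s_k\|\le\Delta_k$ and $\Phi_k(s_k)\le c_0Q_k(s_k^Q)$, where $\Phi_k(s)=\varphi(x_k,s)+\frac12s^TB_ks$.

Step 3. With $r_k=(f(x_k+s_k)-f(x_k))/\Phi_k(s_k)$, set

$$(x_{k+1},\Delta_{k+1})=\begin{cases}(x_k,\ c_3\Delta_k),&r_k\le c_2,\\ (x_k+s_k,\ \Delta_k),&c_2<r_k\le c_1,\\ (x_k+s_k,\ \min\{c_4\Delta_k,\Delta_0\}),&r_k>c_1.\end{cases}$$

The algorithm terminates exactly when $x_k$ is critical. Iteration $k$ is *successful* if $r_k>c_2$. We write $N_k=1+\max_{i\le k}M_i$.

All our counterexamples come from the following construction.

**Lemma 1.** *Let $f\in C^1(R^n)$. For $x\in\Omega$, let $S(x)\subset R^n$ be a closed set that contains $0$ and is star-shaped about $0$. Suppose that $\{x\in\Omega:s\in S(x)\}$ is open in $\Omega$ for each $s$. Then A1–A4 hold for*

$$\varphi(x,s)=\begin{cases}\nabla f(x)^Ts,&s\in S(x),\\ |\nabla f(x)^Ts|+\|s\|,&s\notin S(x).\end{cases}\tag{2}$$

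*Moreover, $\varphi(x,s)\le0$ implies $s\in S(x)$.*

*Proof.* Both expressions in (2) are continuous, and the second is at least the first. Thus closedness gives A1, and openness gives A4. Both are positively homogeneous in $s$, so star-shapedness gives A2. Since $\varphi(x,s)\ge\nabla f(x)^Ts$, the mean value theorem gives A3. Finally, the second expression is positive for $s\ne0$. □

If $S(x)$ is a fixed finite union of subspaces, called *blocks*, we call (2) a *block iteration function*. Its critical points are the blockwise stationary points of (1).

**Example 1.** Let $f(u,v,z)=u+v+z$, take the coordinate axes as blocks, and let

$$\Omega=\{(u,v,z):\ z\ge0,\ 2u\ge v,\ 2v\ge u,\ z(2u-v)\ge v^2,\ z(2v-u)\ge u^2\}.$$

This is an intersection of two second-order cones, and it lies in the nonnegative orthant. Take $B_k=0$, $M_k=0$ and $s_k=s_k^Q$. Then $r_k=1$ and $\Delta_k=\Delta_0$, so Algorithm 1 is greedy coordinate descent with exact line search. *From every feasible point with $u\ne v$, it converges to a noncritical point.*

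To see this, put $g_z(t)=(t+t^2/z)/2$ for $z>0$. The constraints on $u,v\ge0$ become $u\ge g_z(v)$ and $v\ge g_z(u)$. For $t>0$, we have $g_z(t)<t$ exactly when $t<z$. Hence a feasible point with $u\ne v$ has $0<u,v<z$, and the larger of $u,v$ can be lowered.

The first step preserves $u\ne v$ and makes one of the two constraints active. Up to exchanging $u$ and $v$, we therefore have $x_1=(g_z(t),t,z)$ with $0<t<z$. Here neither $u$ nor $z$ can be lowered, so $x_2=(g_z(t),g_z(g_z(t)),z)$. This has the same form with $u$ and $v$ exchanged. Thus $x_k\to(0,0,z)$, where $(0,0,-z)$ is a feasible step with $\varphi=-z<0$.

In this example $m(\cdot,\bar\Delta,0)$ is not upper semicontinuous. That property is inferred from A4 in Lemma 5 of [5], but a step that is feasible at one point need not be feasible at nearby points. This leads to the following definitions.

**Definition 2** (see [6]). *$\Omega$ is locally nonconical (LNC) if, whenever $s$ is feasible at $x\in\Omega$, the step $s/2$ is feasible at all points of $\Omega$ near $x$.*

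Polyhedra, strictly convex sets, zonoids and planar convex sets are LNC, as are finite intersections and products of LNC sets. A cone over a compact convex base is LNC only if the base is a polytope [6].

**Definition 3.** *A feasible step $s$ at $x$ is stable if, for some $t\in(0,1]$, the step $ts$ is feasible at all points of $\Omega$ near $x$. The point $x$ is weakly critical if $\varphi(x,s)\ge0$ for every stable $s$.*

**Lemma 2.** *Under A1–A3, a weakly critical point $x$ is critical in each of the following cases:*

*(a) $\Omega$ is LNC;*

*(b) $\varphi(x,\cdot)$ is continuous;*

*(c) A0 holds, in which case $x$ is also Dini stationary.*

*Proof.* In case (a), every feasible step is stable. In general, the steps with $x+s\in\operatorname{ri}\Omega$ are stable and are dense among the feasible steps. This proves (b).

For such a step, $x+ts\in\operatorname{ri}\Omega$ for $0<t\le1$. Hence $\varphi(x,ts)\ge0$, and A0 gives $f^+(x;s)\ge0$. Since $f^+(x;\cdot)$ is Lipschitz on the feasible steps, $x$ is Dini stationary. Finally, A2 and A3 give $\varphi(x,s)\ge f^+(x;s)$ for all feasible $s$, which proves (c). □

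By A3 and the compactness of $L_0$, for each $\varepsilon>0$ there is $\eta(\varepsilon)>0$ such that

$$f(x+s)-f(x)\le\varphi(x,s)+\varepsilon\|s\|\quad\text{if }x\in L_0,\ x+s\in\Omega,\ \|s\|\le\eta(\varepsilon).\tag{3}$$

**Lemma 3.** *Assume A1–A4, and let $C\subset\Omega$ be a compact set without weakly critical points. There are a neighbourhood $U$ of $C$ in $\Omega$ and constants $\kappa,\eta>0$ such that, whenever $x_k\in U$,*

$$-\Phi_k(s_k)\ge\kappa\min\{\Delta_k,1/N_k\},\tag{4}$$

$$\Delta_k\le\eta/N_k\ \Longrightarrow\ r_k>c_1.\tag{5}$$

*Proof.* At each $x\in C$ there is a stable step $s$ with $\varphi(x,s)<0$. By A2 and convexity, we may shorten it so that $\|s\|\le\min\{1,\bar\Delta\}$ and $s$ is feasible near $x$. By A4 and compactness, there are $U$ and $\beta\in(0,1]$ such that every $y\in U$ has a feasible step $s$ with $\|s\|\le1$ and $\varphi(y,s)\le-\beta$.

Take $y=x_k$ and $t=\min\{\Delta_k,\beta/N_k\}$. Then

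$$Q_k(s_k^Q)\le Q_k(ts)\le-\beta t+\tfrac12M_kt^2\le-\tfrac12\beta t.$$

This gives (4) with $\kappa=c_0\beta^2/2$.

Let $\varepsilon=(1-c_1)\kappa/2$ and $\eta=\min\{\varepsilon,\eta(\varepsilon)\}$. If $\Delta_k\le\eta/N_k$, then (3) and (4) give

$$f(x_k+s_k)-f(x_k)-\Phi_k(s_k)\le\varepsilon\Delta_k+\tfrac12M_k\Delta_k^2<2\varepsilon\Delta_k\le-(1-c_1)\Phi_k(s_k).$$

Hence $r_k>c_1$. □

## 3. Convergence Analysis

We first establish what is true on an arbitrary closed convex set. Given Lemma 3, the argument is the classical one used in [1], [2] and [5]. The counting step is due to M.J.D. Powell [1], and the series condition appears in Ph.L. Toint [12].

**Theorem 1.** *Assume A1–A4, let $L_0$ be bounded, and suppose that Algorithm 1 does not terminate.*

*(i) If $\sum_k1/N_k=\infty$, some accumulation point of $\{x_k\}$ is weakly critical.*

*(ii) If $\{M_k\}$ is bounded, every accumulation point is weakly critical.*

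*In each case of Lemma 2, and in particular if $\Omega$ is LNC, these points are critical.*

*Proof.* (i) Suppose not, and apply Lemma 3 to the set of accumulation points. Then $x_k\in U$ for all large $k$. For such $k$, (5) shows that either $\Delta_{k+1}\ge\Delta_k$ or $\Delta_{k+1}\ge c_3\eta/N_k$. Since $N_k$ is nondecreasing, there is $\gamma\in(0,1]$ with $\Delta_k\ge\gamma/N_k$ for all $k$.

Let $i_1<i_2<\cdots$ be the successful indices. By (4), each large $i_j$ lowers $f$ by at least $c_2\kappa\gamma/N_{i_j}$. Hence $\sum_j1/N_{i_j}<\infty$.

Choose an integer $q\ge2$ with $\lambda=c_4c_3^{q-1}<1$, and let $p_k$ be the number of successful indices below $k$. If $p_k\le k/q$, then

$$\gamma/N_k\le\Delta_k\le\Delta_0c_4^{p_k}c_3^{k-p_k}\le\Delta_0\lambda^{k/q}.$$

Otherwise $i_{\lceil k/q\rceil}<k$, so $1/N_k\le1/N_{i_{\lceil k/q\rceil}}$. Therefore

$$\sum_k\frac1{N_k}\le\frac{\Delta_0}{\gamma}\sum_k\lambda^{k/q}+q\sum_j\frac1{N_{i_j}}<\infty,$$

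a contradiction.

(ii) Suppose that an accumulation point $\bar x$ is not weakly critical, and apply Lemma 3 to $\{\bar x\}$. Since $N_k$ and $\Delta_k$ are bounded, (4) gives $\sigma>0$ such that

$$f(x_k)-f(x_{k+1})\ge\sigma\|x_{k+1}-x_k\|\quad\text{whenever }x_k\in U.$$

Let $\varepsilon>0$ be so small that $U$ contains all points of $\Omega$ within $2\varepsilon$ of $\bar x$. Since $f(x_k)\downarrow f(\bar x)$, there is $j$ with $\|x_j-\bar x\|<\varepsilon$ and $f(x_j)-f(\bar x)<\sigma\varepsilon$. By induction,

$$\|x_k-x_j\|\le(f(x_j)-f(x_k))/\sigma<\varepsilon\quad\text{for all }k\ge j.$$

As $\varepsilon$ is arbitrary, $x_k\to\bar x$. This contradicts (i). □

Part (i) covers linear growth of $M_k$. The next theorem shows that the class of LNC sets cannot be enlarged by even one set.

**Theorem 2.** *Suppose that $\Omega$ is not LNC, and let $c_0,\dots,c_4$ be given. There are a strongly convex $f\in C^\infty(R^n)$, a one-dimensional subspace $V$ and a point $x_0\in\Omega$ with the following property. For the block iteration function with blocks $V$ and $V^\perp$, Algorithm 1 with*

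$$B_k=\nabla^2f(x_k)=I,\qquad M_k=1,\qquad s_k=s_k^Q$$

*accepts every step and converges to a noncritical point.*

For compact sets, failure of the LNC property amounts to a discontinuity of the upper boundary in some direction [6, Proposition 2]. We need the following version of this fact.

**Lemma 4.** *If $\Omega$ is not LNC, there are Cartesian coordinates $x=(w,a)\in R^{n-1}\times R$, with origin in $\Omega$, such that*

$$h(w)=\max\{a:(w,a)\in\Omega\}$$

*is finite and concave on the projection $P$ of $\Omega$ to the $w$-space, and $h(0)>0$. Moreover, for some $b>0$, each value in $[-b,0]$ is taken by $h$ at points of $\operatorname{ri}P$ arbitrarily near $0$.*

*Proof.* There are $x,x+d\in\Omega$ and $y_j\to x$ in $\Omega$ with $y_j+d/2\notin\Omega$. Put the origin at $x+\frac34d$, direct the $a$-axis along $d$, and let $b=\|d\|/8$. Since $d$ is not a recession direction of the closed convex set $\Omega$, the maximum defining $h$ exists. The function $h$ is concave, and $h(0)\ge2b$. Writing $y_j=(w_j,a_j)$, we have $w_j\to0$ and $h(w_j)<a_j+4b\to-2b$.

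The set $\{w\in P:h(w)<-b\}$ is open in $P$. Indeed, suppose that $w_i'\to w$ in $P$ and $h(w_i')\ge-b>h(w)$. The segments from $(w,h(w))$ to $(w_i',h(w_i'))$ contain points of height $-b$. These converge to $(w,-b)$, so $(w,-b)\in\Omega$, a contradiction.

We may therefore perturb $w_j$ so that $w_j\in\operatorname{ri}P$, $w_j\to0$ and $h(w_j)<-b$. The points $tw_j$ with $0<t\le1$ lie in $\operatorname{ri}P$, where $h$ is continuous. For small $t$, concavity gives $h(tw_j)\ge(1-t)h(0)+th(w_j)>0$. The intermediate value theorem now gives the last assertion. □

*Proof of Theorem 2.* Use the coordinates of Lemma 4, and let $V$ be the $a$-axis. Fix $\chi\in C^\infty(R^{n-1})$ that equals $1$ near $0$ and vanishes outside the ball of radius $1/2$. Let $\varepsilon\in(0,1/4)$, to be specified below. Choose $w_k\in P$ such that, with $\rho_k=\|w_k\|$,

$$h(w_k)=0,\qquad 0<\rho_0\le1,\qquad 0<\rho_{k+1}\le\varepsilon\rho_k^{k+1}.$$

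Define

$$g_k(w)=w_{k+1}^T(w-w_k)\,\chi\Big(\frac{w-w_k}{\rho_k}\Big),\qquad f(w,a)=\tfrac12\|w\|^2+\tfrac12(a-1)^2-\sum_kg_k(w).$$

The supports of the $g_k$ lie in the disjoint shells $\rho_k/2\le\|w\|\le3\rho_k/2$. The derivatives of $g_k$ of order $j$ are bounded by

$$C_j\rho_{k+1}\rho_k^{1-j}\le C_j\varepsilon\rho_k^{k+2-j},$$

where $C_j$ depends only on $j$ and $\chi$. These bounds are summable in $k$, so $f\in C^\infty$. Take $\varepsilon$ so small that $C_2\varepsilon\le1/2$ and $(1-\varepsilon)/(1+\varepsilon)>c_1$. Then $\nabla^2f\succeq\frac12I$.

At the points $x_k=(w_k,0)\in\Omega$ we have

$$f(x_k)=\tfrac12(1+\rho_k^2),\qquad\nabla f(x_k)=(w_k-w_{k+1},-1),\qquad\nabla^2f(x_k)=I.$$

In particular, all $x_k$ lie in $L_0$. We show by induction that they are the iterates and that $\Delta_k=\Delta_0$.

At $x_k$, steps outside $V\cup V^\perp$ have $Q_k>0$. A feasible step $(0,t)\in V$ has $t\le0$ because $h(w_k)=0$, so it has $Q_k\ge0$. On $V^\perp$, the unique minimizer of $Q_k$ is $x_{k+1}-x_k$, with value $-\frac12\|w_k-w_{k+1}\|^2$. This step is feasible and has length at most $\Delta_0$, so it is $s_k^Q$. Moreover,

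$$r_k=\frac{\rho_k^2-\rho_{k+1}^2}{\|w_k-w_{k+1}\|^2}\ge\frac{\rho_k-\rho_{k+1}}{\rho_k+\rho_{k+1}}\ge\frac{1-\varepsilon}{1+\varepsilon}>c_1,$$

which closes the induction.

Thus $x_k\to0$. At $0$, the step $(0,h(0))$ is feasible and has $\varphi=-h(0)<0$. □

Theorems 1 and 2 give the characterization.

**Corollary 1.** *For a nonempty closed convex set $\Omega\subset R^n$, the following are equivalent:*

*(a) $\Omega$ is LNC;*

*(b) for every admissible pair, every infinite run of Algorithm 1 with bounded $\{M_k\}$ has only critical accumulation points;*

*(c) for every admissible pair, every infinite run with $\sum_k1/N_k=\infty$ has a critical accumulation point.*

## 4. Analysis of General Descent Methods

The iterates in Example 1 and Theorem 2 lie on the boundary. One might hope to avoid the failure by damping the steps, choosing them at random, or changing the radius rule. The following definition covers all such changes, provided that the steps remain descent steps for $\varphi$ and $f$.

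**Definition 4.** *A sequence $\{x_k\}\subset\Omega$ is a descent sequence if $\varphi(x_k,x_{k+1}-x_k)\le0$ and $f(x_{k+1})\le f(x_k)$ for all $k$. The set $\Omega$ has the descent property if, for every admissible pair and every $x_0\in\Omega$, some descent sequence from $x_0$ has a critical accumulation point.*

Algorithm 1 with $B_k\succeq0$ generates a descent sequence, which we continue as a constant if the algorithm terminates. Hence LNC sets have the descent property, by Theorem 1. The property is a weak requirement, since the sequence may be chosen with full knowledge of $f$, $\varphi$ and $\Omega$.

**Theorem 3.** *Suppose that $\Omega$ is semialgebraic and not LNC. There are an admissible pair $(f,\varphi)$ and a bounded set $T\subset\Omega$, with nonempty interior in $\Omega$, such that*

*(i) if $x\in T$, $s$ is feasible at $x$ and $\varphi(x,s)\le0$, then $x+s\in T$;*

*(ii) the closure of $T$ contains no critical point.*

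*The function $f$ is convex and continuously differentiable. If $\Omega$ is bounded, $f$ is affine on $\Omega$.*

We use three standard facts [13, Chapter 2].

- Sets and functions defined by first-order formulas in semialgebraic data are semialgebraic.
- Every point in the closure of a semialgebraic set $G$ is the limit, as $\tau\downarrow0$, of a semialgebraic curve $(0,1)\to G$.
- On some interval $(0,\delta)$, a semialgebraic function on $(0,1)$ is $C^1$ and either is constant or has a nowhere vanishing derivative. If it is positive, it is bounded below near $0$ by a power of the variable.

The set $T$ will lie over a thin horn $W$ whose tip is the discontinuity of $h$.

**Lemma 5.** *Let $\Omega$ be semialgebraic and not LNC. Use the notation of Lemma 4, and put $E=\operatorname{span}P$. There are a set $W\subset P$ with nonempty interior in $E$, open balls $U_i\subset E$, and steps $d_i=(v_i,b_i)$ with $b_i>0$, such that*

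*(a) $W\cup\{0\}$ is compact, and $h<0$ on $W$;*

*(b) the balls $U_i$ cover $W$, and no point lies in infinitely many of them;*

*(c) if $w\in W\cap U_i$, then $[w,w+v_i]\subset W$ and $d_i$ is feasible at $(w,h(w))$.*

*Proof.* The affine hull of $\Omega$ is $E\times R$. Throughout the proof, interiors are taken in $E$ or $E\times R$.

*The central curve.* By Lemma 4, the origin lies in the closure of the semialgebraic set

$$\{(w,h(w)):w\in\operatorname{int}P,\ h(w)<0\}.$$

Select a semialgebraic curve in this set that tends to the origin. Its $w$-component never vanishes, because $h(0)>0$. Hence some coordinate of this component, in an orthonormal basis of $E$, has nonzero derivative near the end of the curve. Use the absolute value of that coordinate as parameter. We obtain a unit vector $u\in E$ and a semialgebraic $C^1$ curve $c:(0,\tau_1)\to\operatorname{int}P$ with

$$u^Tc(\tau)=\tau,\qquad\lim_{\tau\downarrow0}c(\tau)=0.$$

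The function $H(\tau)=h(c(\tau))$ is negative and tends to $0$ as $\tau\downarrow0$. After decreasing $\tau_1$, it is therefore $C^1$ with $H'<0$.

Let $O$ be the set of pairs $(w,v)\in\operatorname{int}P\times E$ such that $h(w)<0$ and, for some $t>0$,

$$w+tv\in\operatorname{int}P,\qquad h(w+tv)>h(w).$$

This set is open and semialgebraic. Since $h$ is locally Lipschitz on $\operatorname{int}P$,

$$h(c(\tau)-tc'(\tau))=H(\tau)-tH'(\tau)+o(t).$$

Thus $(c(\tau),-c'(\tau))\in O$. The distance from this pair to the complement of $O$ is a positive semialgebraic function of $\tau$. It is therefore at least $\tau^\nu$ on some interval $(0,\tau_0]\subset(0,\tau_1)$, for some integer $\nu\ge1$. Put $l=\nu+2$, and decrease $\tau_0$ so that

$$\tau^l+2l\tau^{l-1}<\tau^\nu\quad\text{for }0<\tau\le\tau_0.\tag{6}$$

*The horn.* For $w\in E$ with $\tau=u^Tw\in(0,\tau_1)$, define

$$q(w)=\|w-c(\tau)\|^2-\tau^{2l},\qquad v(w)=-c'(\tau)-\frac{2l}{\tau}(w-c(\tau)).$$

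Let $W=\{w\in E:0<u^Tw\le\tau_0,\ q(w)\le0\}$. By (6), $(w,v(w))\in O$ for all $w\in W$. In particular, $W\subset\operatorname{int}P$ and $h<0$ on $W$. Also $W\cup\{0\}$ is compact and $c(\tau_0/2)\in\operatorname{int}W$. This proves (a).

Since $u^Tc'(\tau)=1$ and $u^T(w-c(\tau))=0$, we have $u^Tv(w)=-1$. At points where $q(w)=0$, it follows that

$$\nabla q(w)^Tv(w)=2(w-c(\tau))^T(v(w)+c'(\tau))+2l\tau^{2l-1}=-2l\tau^{2l-1}<0.\tag{7}$$

*The steps.* Fix $w\in W$. There are $t_w>0$ and an open ball $U_w$ centred at $w$, of radius at most $u^Tw/2$, such that

$$w'+tv(w)\in W\quad\text{for }w'\in W\cap U_w,\ 0\le t\le t_w.\tag{8}$$

Indeed, along such short segments $\tau$ decreases and remains positive. The inequality $q\le0$ persists by continuity if $q(w)<0$, and by (7) and the continuity of $\nabla q$ if $q(w)=0$.

Since $(w,v(w))\in O$ and $h$ is concave, we may decrease $t_w$ so that $w^+=w+t_wv(w)$ satisfies $h(w^+)>h(w)$. The vertical line over $w^+\in\operatorname{int}P$ meets $\operatorname{int}\Omega$. Hence $(w^+,\alpha)\in\operatorname{int}\Omega$ for all $\alpha$ slightly below $h(w^+)$. Choose such an $\alpha>h(w)$, and put

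$$d_w=(t_wv(w),\ \alpha-h(w)).$$

By the continuity of $h$ at $w$, we can shrink $U_w$ so that $d_w$ is feasible at $(w',h(w'))$ for all $w'\in W\cap U_w$. Together with (8), this gives (c) for the pair $(U_w,d_w)$.

For each $j\ge0$, cover the compact set $\{w\in W:2^{-j-1}\tau_0\le u^Tw\le2^{-j}\tau_0\}$ by finitely many balls $U_w$ centred in it. These balls lie in the slab $2^{-j-2}\tau_0\le u^Tw\le2^{-j+1}\tau_0$. Each point belongs to only finitely many slabs, so the selected balls satisfy (b). □

*Proof of Theorem 3.* Choose $w^\circ$ in the interior of $W$ in $E$ and a number $a_0<h(w^\circ)$. Put

$$T=\{(w,a)\in\Omega:w\in W,\ a\ge a_0\}.$$

This set is bounded by Lemma 5(a), and it contains a neighbourhood of $(w^\circ,h(w^\circ))$ in $\Omega$. Let $D$ be a closed ball that contains $T$, and that contains $\Omega$ if $\Omega$ is bounded. For $x=(w,a)$ define

$$f(x)=-a+\operatorname{dist}(x,D)^2,\qquad S(x)=\{(0,t):t\ge0\}\ \cup\bigcup_{i:\,w\in U_i}[0,d_i].$$

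The function $f$ is convex and $C^1$, has bounded level sets, and has gradient $(0,-1)$ on $D$. Each $S(x)$ is star-shaped, and it is closed by Lemma 5(b). Since the $U_i$ are open, Lemma 1 applies. With $\varphi$ given by (2), the pair $(f,\varphi)$ is admissible.

Let $x\in T$, and let $s$ be feasible with $\varphi(x,s)\le0$. Then $s\in S(x)$. The step does not lower $a$, and by Lemma 5(c) it keeps $w$ in $W$. This proves (i).

Now let $(w,a)$ lie in the closure of $T$. Then $w\in W\cup\{0\}$ and $a\le0$. If $a<h(w)$, the step $(0,h(w)-a)$ is feasible and has $\varphi<0$. This case includes $w=0$, since $h(0)>0$. Otherwise $a=h(w)$ and $w\in W\cap U_i$ for some $i$. Then $d_i$ is feasible and has $\varphi=-b_i<0$. This proves (ii). □

**Corollary 2.** *A nonempty closed convex semialgebraic set has the descent property if and only if it is LNC. Thus, on such a set, if descent sequences can accumulate at critical points for all admissible pairs and starting points, then Algorithm 1 with bounded $\{M_k\}$ always terminates at a critical point or has only critical accumulation points.*

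The proof of Theorem 3 uses a curve along which $h$ is discontinuous, whereas Theorem 2 needs only a sequence. Our last result shows that this difference matters.

**Theorem 4.** *There is a compact convex set in $R^3$ that has the descent property and is not LNC.*

*Proof.* Let $p_j=(2^{-j},4^{-j})$ for $j\ge0$, and put

$$P=\operatorname{conv}\{0,p_0,p_1,p_2,\dots\},\qquad P'=\operatorname{conv}\{0,p_0,p_2,p_4,\dots\}.$$

Let $\Omega$ be the union of the prism $P'\times[0,1]$ and the pyramids with base $[p_{2j},p_{2j+2}]\times[0,1]$ and apex $(p_{2j+1},0)$. This set is compact and projects onto $P$. A segment from a pyramid to another piece crosses the base of that pyramid, so $\Omega$ is convex. It is not LNC, because $(0,0,1)$ is feasible at the origin and no upward vertical step is feasible at $(p_{2j+1},0)$.

*The unstable steps.* Let $A=\{0\}\times[0,1]$. Away from $A$, the set $\Omega$ is locally a polyhedron, so all feasible steps are stable. At a point of $A$, feasible downward vertical steps are stable because every vertical fibre of $\Omega$ reaches height $0$.

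Now let $s=(v,b)$ with $v\ne0$ be feasible at $z\in A$. Then $0<v_2\le v_1$. For small $t>0$, the set $P'$ contains all points near $tv$ of the half-plane $\{w_2\le w_1\}$. This half-plane contains $P$. Hence $ts$ carries all points of $\Omega$ near $z$ into the prism, and $s$ is stable. Thus the only unstable feasible steps are upward vertical steps at points of $A$.

*The sequence.* Let $(f,\varphi)$ be admissible and let $x_0\in\Omega$. We use the selection argument of H. Brezis and F.E. Browder [14]. Call a feasible step $s$ at $y$ *good* if $\varphi(y,s)\le0$ and $f(y+ts)\le f(y)$ for $0\le t\le1$. By A2, every fraction of a good step is good. Let $\mu(y)$ be the infimum of $f$ over the points reachable from $y$ by finitely many good steps.

At stage $j=1,2,\dots$, move by good steps from the current point $y$ to a point where $f\le\mu(y)+1/j$, using the zero step if necessary. This produces a descent sequence $\{x_k\}$ with $f(x_k)\downarrow f^*$ and $\mu(x_k)\uparrow f^*$ for some $f^*$. For $y\in[x_k,x_{k+1}]$ we have

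$$\mu(x_k)\le\mu(y)\le f(y)\le f(x_k).\tag{9}$$

Let $y_j\in[x_{k_j},x_{k_j+1}]$, with $k_j\to\infty$ and $y_j\to z$. We claim that

$$\varphi(z,s)\ge0\quad\text{if }s\text{ is feasible at }y_j\text{ for all large }j.\tag{10}$$

Otherwise, after shortening $s$, A4 gives $\beta>0$ with $\varphi(y_j,s)\le-\beta$ for large $j$. By A2 and (3), there is $t_0\in(0,1]$, independent of $j$, such that $f(y_j+ts)\le f(y_j)-\beta t/2$ for $0\le t\le t_0$. Then $t_0s$ is good, so $f(y_j)-\mu(y_j)\ge\beta t_0/2$. This contradicts (9).

*Criticality.* By (10) and A2, every accumulation point of $\{x_k\}$ is weakly critical. Suppose that none is critical. Then each accumulation point $z$ lies in $A$ and has a feasible upward vertical step $s$ with $\varphi(z,s)<0$. By A2 and A3, $f(z+ts)<f^*$ for small $t>0$.

The limit set of the polygonal path $x_0x_1x_2\cdots$ is then a compact connected subset of $A$. By (9), $f=f^*$ on it, so $z$ must be its highest point. Hence $z$ is unique, and the whole path converges to $z$.

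The projection of the path converges to $0$, while each component of $P\setminus P'$ has positive distance from $0$. The projection therefore meets $P'$ arbitrarily late. This gives points $y_j\to z$ of the path that lie in the prism. The step $s/2$ is feasible at $y_j$ for large $j$, so (10) gives $\varphi(z,s/2)\ge0$. By A2, this contradicts $\varphi(z,s)<0$. □
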